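# A Short Proof of Shallcross's Theorem on Neighbors of the Origin for Four by Three Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real four by three matrix of rank three whose rows have a positive linear dependence. Shallcross characterized Scarf's neighbors of the origin in each cone on which two rows of $A$ are positive and two are negative. They are the integer points on the boundary of the cone's integer hull that satisfy four linear bounds.

We give a short proof that makes no use of the facial structure of the hull. For rational $A$, an elementary count then shows that the neighbors are exactly the integer points in a union of polytopes of dimension at most two, whose number is linear in the bit size of $A$. Shallcross's bound was quadratic.

## 1 Introduction

A feasible point of an integer program can be certified optimal by trying finitely many moves, provided one knows which moves to try. Scarf [1981] obtained such a set of moves, the neighbors of the origin, from the matrix $A$ whose rows are the objective function and the constraints. Under a general position assumption, they form the smallest symmetric set that works for every right-hand side.

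The number of neighbors can be exponential in the bit size of $A$ even in fixed dimension, so one wants a description shorter than a list. For four by three matrices in general position, Scarf [1985] showed that the neighbors lie in three parallel planes. Lovász [1989] conjectured that, in fixed dimension, they are exactly the lattice points of polynomially many lower-dimensional polyhedra.

Shallcross [1989] proved the conjecture for rational four by three matrices, under the standing assumptions that $A$ has rank three and $\pi A=0$ for some $\pi>0$. His main result, Theorem 4 of that paper, is stated for real $A$ without general position. It locates the neighbors with two positive and two negative row values on the boundary of an integer hull. I know of no proof other than his.

The hard step is to show that no neighbor is interior to the hull. Shallcross projects a supposed interior neighbor onto a facet, encloses its image in a triangle of integer points, and selects two of the vertices by a case analysis. To count the resulting polyhedra he combines the vertex bound of Cook, Hartmann, Kannan and McDiarmid [1992] with Euler's relation and a study of the hull's unbounded edges.

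This paper proves the same theorem under the same hypotheses. For the hard step we take a shortest list of integer points of the cone whose average lies below the supposed neighbor. Minimality applies to every pair in the list at once, so no facet, triangle or special pair has to be found. For rational $A$ we then sort the neighbors directly into coplanar groups. This needs no vertex bound, Euler relation or unbounded edges, and it reduces the number of polyhedra from quadratic to linear. Beyond elementary linear algebra and convexity, we use only that a convex set has a supporting plane at each boundary point.

Several ingredients are borrowed, though all are proved here. Proposition 2 and the treatment of the four linear bounds are Shallcross's. So are the substitution $y+z-x$ and the idea of recording the rows in which a point falls below $x$, both from his Lemma 7. Sorting points by powers of two and reflecting one point in another is the method of Hayes and Larman [1983] and of Cook et al. [1992]. As I recall it, Lovász [1989] uses a related argument to cover the neighbors by hyperplanes.

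## 2 Generalities

Let $A$ be a real $n+1$ by $n$ matrix of rank $n$, with rows $a^h$, and suppose that $\pi A=0$ for a positive vector $\pi$. Each row is a combination of the others, so any $n$ rows are independent. If $x\neq0$, then $Ax$ has both a positive and a negative entry. In particular, every set $\{x:Ax\le b\}$ is bounded.

**Define:** A point $y$ *dominates* $x$ if

$$a^hy<\max\{0,\,a^hx\}\quad\text{for all }h. \tag{1}$$

The *neighbors* of the origin are the integer points that are dominated by no integer point.

Subtracting $a^hx$ from (1) shows that $y-x$ dominates $-x$ whenever $y$ dominates $x$. Hence the set of neighbors is symmetric about the origin.

For distinct $i$ and $j$, put

$$
\begin{aligned}
\alpha_i&=\min\{a^ix: x\in\mathbf Z^n,\ a^ix>0,\ a^hx<0\text{ for }h\ne i\},\\
\alpha_{i,j}&=\min\{a^ix: x\in\mathbf Z^n,\ a^ix>0,\ a^jx\le0,\ a^hx<0\text{ for }h\ne i,j\}.
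\end{aligned}\tag{2}
$$

The inequalities in the first line define a nonempty open cone, which therefore contains integer points. Both minima are attained, by the boundedness noted above.

**Proposition 1** *If $A$ is an integer matrix whose $n$ by $n$ minors are at most $\Delta$ in absolute value, then $\alpha_{i,j}\le\alpha_i\le n\Delta$.*

**Proof:** The first inequality is immediate from (2). Let $B$ be $A$ without row $i$, and let $e$ be the vector of ones. The integer point $w=-|\det B|\,B^{-1}e$ has $Bw<0$, so $\alpha_i\le a^iw$. By Cramer's rule, each entry of $|\det B|\,a^iB^{-1}$ is, up to sign, an $n$ by $n$ minor of $A$. Thus $a^iw\le n\Delta$. $\square$

**Proposition 2** *The neighbors in the cone $C_i=\{x:a^hx\le0\text{ for }h\neq i\}$ are the integer points on the boundary of the simplex $T_i=\{x\in C_i:a^ix\le\alpha_i\}$.*

**Proof:** A point $x\in C_i$ has $a^ix\ge0$. So $y$ dominates $x$ exactly when $a^iy<a^ix$ and $a^hy<0$ for all $h\ne i$. An integer $y$ of this kind exists exactly when $a^ix>\alpha_i$. Finally, $T_i$ has no integer point in its interior, by the definition of $\alpha_i$. $\square$

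## 3 The four by three case

From now on $n=3$. If $Ax$ has at most one positive entry, or at most one negative entry, then $x$ lies in one of the cones $\pm C_i$. Every other point lies in one of the six open cones

$$K_{i,j}=\{x\in\mathbf R^3: a^ix>0,\ a^jx>0,\ a^kx<0,\ a^lx<0\},$$

where $\{i,j,k,l\}=\{1,2,3,4\}$. Write $KI_{i,j}=\operatorname{conv}(K_{i,j}\cap\mathbf Z^3)$, and let $\partial$ denote boundary.

**Theorem 3** (Shallcross) *Let $A$ be a real four by three matrix of rank three, with $\pi A=0$ for some $\pi>0$. The set of neighbors in $KI_{i,j}$ is*

$$S_{i,j}=\partial KI_{i,j}\cap\{x\in\mathbf Z^3: a^ix\le\alpha_{i,j},\ a^jx\le\alpha_{j,i},\ a^kx\ge-\alpha_{k,l},\ a^lx\ge-\alpha_{l,k}\}.$$

We prove one lemma for each inclusion, in notation that treats the four rows alike. Relabel so that $(i,j,k,l)=(1,2,3,4)$, and write

$$x_1=a^1x,\qquad x_2=a^2x,\qquad x_3=-a^3x,\qquad x_4=-a^4x.$$

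We call these four numbers the *coordinates* of $x$. An inequality between points is to hold in all four coordinates. Every point satisfies

$$\pi_1x_1+\pi_2x_2=\pi_3x_3+\pi_4x_4. \tag{3}$$

Call $\{1,2\}$ and $\{3,4\}$ the two *sides*, and let $h'$ be the other index on the side of $h$.

Let $L$ be the set of integer points $x>0$, let $P=\operatorname{conv}L=KI_{1,2}$, and let $S=S_{1,2}$. The integer points of $P$ are exactly those of $L$. The four bounds in the theorem read $x_h\le\alpha_{h,h'}$, and (2) becomes

$$\alpha_{h,h'}=\min\{w_h: w\in\mathbf Z^3,\ w_{h'}\le0,\text{ the other three coordinates of }w\text{ are positive}\}. \tag{4}$$

For $h=3,4$, this comes from substituting $w=-x$ in (2).

By (1), a point $y$ dominates $x\in L$ exactly when

$$y_1<x_1,\qquad y_2<x_2,\qquad y_3>0,\qquad y_4>0. \tag{5}$$

**Lemma 4** *Every point of $S$ is a neighbor and lies in $P$.*

**Proof:** Let $x\in S$. Since $P$ has not been assumed closed, we first check that $x\in L$. Certainly $x\ge0$. Let $s(w)$ be the sum of the four coordinates of $w$, and fix $h$. Only finitely many $w\in L$ have $s(w)<s(x)+1$. So for large $N$ the inequality $s(w)+Nw_h\ge s(x)+1$ holds on $L$, and hence on the closure of $P$. Taking $w=x$ gives $x_h>0$, as required.

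Now suppose that an integer point $y$ dominates $x$, and put $z=x-y$. By (5), $y$ is positive on one side and $z$ on the other. Suppose that one of them, call it $w$, has a coordinate $w_{h'}\le0$. Then $w_h>0$ by (3), and the other summand is also positive at $h$. By (4) we get $x_h>w_h\ge\alpha_{h,h'}$, contrary to $x\in S$. So $y,z\in L$.

As $x\in\partial P$, there is $c\ne0$ with $cw\ge cx$ for all $w\in P$. Adding $cy\ge cx$ and $cz\ge cx$ gives $cx\le0$. Choose an integer point $v$ with $cv<0$. For a large integer $N$ we have $Nx+v\in L$, and yet $c(Nx+v)<cx$. This is a contradiction. $\square$

**Lemma 5** *Every neighbor in $P$ belongs to $S$.*

**Proof:** Let $x\in L$ be a neighbor. Say that a point $w$ is *low at $h$* if $w_h<x_h$. Then

$$\text{no integer point is low at both indices of one side and positive at both indices of the other.} \tag{6}$$

Indeed, if $w$ were such a point, then $w$ or $x-w$ would dominate $x$, by (5). Applying (6) to the minimizer in (4), which is low at $h'$, gives $x_h\le\alpha_{h,h'}$.

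Suppose that $x$ is interior to $P$. Then $(1-\epsilon)x\in P$ for some $\epsilon>0$, so some convex combination of points of $L$ is $<x$. The inequality is strict, so we may take the weights to be rational. Clearing denominators gives a nonempty list $y^1,\dots,y^m$ of points of $L$, with repetitions allowed, such that

$$\sum_{t=1}^m(y^t-x)<0. \tag{7}$$

Take a shortest such list. *Any two entries $y,z$ are low at a common index.* Otherwise, in each coordinate one of them is at least $x_h$ and the other is positive, so $y+z-x\in L$. Replacing the two entries by this one point would shorten the list without changing the sum in (7).

By (7), at each index some entry is low. By (6), no entry is low at both indices of a side. Take an entry $p$ low at 1 and an entry $q$ low at 2. They are distinct, and a common low index must be 3 or 4. By symmetry say it is 3. Then $p$ is low exactly at $\{1,3\}$, and $q$ exactly at $\{2,3\}$. An entry low at 4 is not low at 3, so it must share the index 1 with $p$ and the index 2 with $q$. This contradicts (6), and so $x\in\partial P$. $\square$

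This proves Theorem 3. We next show that, for integer $A$, a few supporting planes contain all of $S_{i,j}$.

**Theorem 6** *Let $A$ be as in Theorem 3, with integer entries. Let $\Delta$ be the largest absolute value of its three by three minors, and put $M=\lfloor\log_2(3\Delta)\rfloor$. Then $S_{i,j}$ can be partitioned into at most $8M+4$ groups, each contained in a supporting plane of $KI_{i,j}$.*

**Proof:** We keep the notation above. By Proposition 1, the coordinates of a point $x\in S$ are integers between $1$ and $3\Delta$. Define its *type* to be

$$(d_1,d_2)=(\lfloor\log_2x_1\rfloor,\ \lfloor\log_2x_2\rfloor)\in\{0,\dots,M\}^2.$$

If two points of $S$ had different types with the same difference $d_1-d_2$, one would dominate the other, by (5). Both are neighbors, so this cannot happen. Hence at most $2M+1$ types occur.

Fix a type and put $\sigma=\pi_12^{d_1}+\pi_22^{d_2}$. For points of this type, the common value in (3) lies in $[\sigma,2\sigma)$. So the larger of $\pi_3x_3$ and $\pi_4x_4$ lies in $[\sigma/2,\sigma)$ or in $[\sigma,2\sigma)$. Sort the points into four groups, according to which term is larger (ties going to the first) and which interval contains it. This gives at most $8M+4$ groups in all.

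Within a nonempty group $G$, three of the coordinates each vary by a factor of less than two. Choose $x\in G$ to maximize the remaining coordinate. Every $y\in G$ then satisfies $y<2x$, so $2x-y\in L$. Thus $x$ is the midpoint of the two points $y$ and $2x-y$ of $P$. A supporting plane of $P$ at $x$ therefore contains every $y\in G$. $\square$

## 4 Conclusion

Let $A$ be as in Theorem 6. Its neighbors are exactly the integer points in the following polytopes, each of dimension at most two.

First take the 32 triangular facets of the eight simplices $\pm T_i$. By Proposition 2 and symmetry, their integer points are the neighbors in the cones $\pm C_i$.

Then, for each of the six cones $K_{i,j}$ and each nonempty group $G$ from Theorem 6, take

$$\{x\in\operatorname{aff}G:\ 1\le a^ix\le\alpha_{i,j},\ \ 1\le a^jx\le\alpha_{j,i},\ \ 1\le-a^kx\le\alpha_{k,l},\ \ 1\le-a^lx\le\alpha_{l,k}\}, \tag{8}$$

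where $\operatorname{aff}$ denotes affine hull. This polytope contains $G$. Each of its integer points lies both in $KI_{i,j}$ and in a supporting plane, and so belongs to $S_{i,j}$. By Theorem 3, the integer points of the polytopes (8) are therefore exactly the remaining neighbors.

The total number of polytopes is at most $32+6(8M+4)=48M+56$. Each has a description of size polynomial in that of $A$. Indeed, the numbers $\alpha$ are at most $3\Delta$, and $\operatorname{aff}G$ is spanned by at most three integer points, each with $|a^hx|\le3\Delta$ for all $h$.

Finally, let $A$ be a rational matrix as in Theorem 3. Give $p/q$ the size $1+\log_2(|p|+1)+\log_2(|q|+1)$, and let $\phi$ be the largest total size of a row. Multiplying each row by the product of its positive denominators leaves the neighbors unchanged. The new entries are integers of absolute value at most $2^{\phi-3}$, so $3\Delta\le18\cdot2^{3\phi-9}$ and $M<3\phi-4$.

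Hence *the neighbors are exactly the integer points in a union of fewer than $144\phi$ polytopes, each of dimension at most two and of polynomial size.* This contains Shallcross's quadratic bound on the number of polyhedra, and with it the four by three case of Lovász's conjecture. His auxiliary bound on the total number of facets of $KI_{i,j}$ is neither used nor reproved here.
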